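# The Minimax Regret of Bandits with Delayed, Aggregated Anonymous Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a stochastic $K$-armed bandit with delayed, aggregated anonymous feedback, each reward is randomly delayed and the player sees only the total that arrives in each round. Given a bound $d$ on the expected delay, Pike-Burke, Agrawal, Szepesvári and Grünewälder obtained regret $O(\sqrt{KT\log K}+Kd\log T)$ and left the lower bound open. We determine the minimax regret up to absolute constants, for every horizon $T$ and all $\log^2d\le K\le e^{\sqrt d}$. It is
$$\min\Big\{T,\ \sqrt{KT}+\frac{Kd}{\ell\,\log^2(e\log d/\ell)}\Big\},\qquad \ell=\log\min\{K,d\}.$$
Thus the optimal delay term is of smaller order than $Kd$, even though the delay distribution is unknown. Outside this range of $K$, our bounds differ by a factor $O(\log d)$.

## 1 Introduction

In many sequential decision problems the effect of an action appears late and cannot be traced to its cause. An advertiser, for example, may see daily sales without knowing which advert produced them. Pike-Burke et al. (2018) modelled this as a bandit in which rewards have independent random delays and are summed on arrival.

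Their main theorem assumes only a known bound $d$ on the expected delay. It charges a suboptimal arm with gap $\Delta_j$ an additional regret of order $d\log(1/\Delta_j)$. The algorithm plays each arm for long enough to outlast the delay, which makes $Kd$ a natural target for the total cost. Is this target the right one?

We show that it can always be met, and that it is not optimal. Define
$$\Phi=\ell\,\log^2\!\Big(\frac{e\log d}{\ell}\Big),\qquad \ell=\log\min\{K,d\},$$
and consider the range
$$\log^2 d\le K\le e^{\sqrt d}.\tag{1}$$

| | Further assumption | Worst case regret |
|---|---|---|
| Pike-Burke et al. | none | $O(\sqrt{KT\log K}+Kd\log T)$ |
| Pike-Burke et al. | known delay variance | $O(\sqrt{KT\log K}+Kd+K\mathbb V(\tau))$ |
| Pike-Burke et al. | known, small delay support | $O(\sqrt{KT\log K}+Kd)$ |
| This paper | none | $O(\sqrt{KT}+Kd)$ |
| This paper | range (1) | $\Theta(\min\{T,\sqrt{KT}+Kd/\Phi\})$ |

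### 1.1 Our Techniques and Results

Our main result is the last row of the table. The gain $\Phi$ has order $(\log\log d)^3$ at $K=\log^2d$, order $\sqrt{\log d}\,(\log\log d)^2$ at $K=e^{\sqrt{\log d}}$, and order $\log d$ once $K$ exceeds a fixed power of $d$.

The expected feedback is the convolution of the played means with the unknown delay law. With many arms there is time to estimate this law. A determinant argument then lets us test about $\log d$ arms every $d$ rounds.

With few arms, the tail of the law cannot be estimated accurately enough in the time available. We use instead that convolution preserves the zeros of a Laplace transform. A chirp signal creates zeros at prescribed points over about $\log(\log d/\ell)$ frequency scales, and the means are encoded in their displacements. The number of scales enters $\Phi$ twice. More scales carry more zeros, and a law of bounded mean has a fixed amount of attenuation to divide among the scales.

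For the lower bound we raise the mean of one arm and adjust the others so that the likelihood changes by only a constant factor. With few arms the delay law must be adjusted too. We do this by a volume-preserving change of variables in a ring of truncated power series.

### 1.2 Related Work

Garg and Akash (2019) obtained $O(\sqrt{KT\log K}+Kd\log T)$ for rewards spread over $d$ rounds. Wang et al. (2021) obtained logarithmic regret, plus a term independent of $T$, without knowledge of the delay. Cesa-Bianchi et al. (2018) treated adversarial rewards. For non-anonymous feedback, Joulani et al. (2013) proved a delay term $Kd$, and Lancewicki et al. (2021) removed its linear dependence on $K$.

Several of our ingredients are borrowed:

- The last stage of the algorithm uses the MOSS index (Audibert and Bubeck, 2009) with growing blocks, as in Wang et al. (2021). The bridge period comes from Pike-Burke et al. (2018).
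- Walk et al. (2018) used zeros to communicate over an unknown channel.
- We use the erasure-robust frames of Fickus and Mixon (2012), and a maximum-volume selection similar to that of Awerbuch and Kleinberg (2008).
- Perturbing an instance within the kernel of the measurements is classical in information-based complexity (Traub et al., 1988).

### 1.3 Organization

Section 2 defines the problem, Section 3 gives the algorithm, and Section 4 states the bounds. Section 5 concludes. Full proofs are in the appendices.

## 2 Problem Definition

There are $K\ge2$ arms. Arm $j$ has a reward distribution on $[0,1]$ with mean $\mu_j$. We write $\mu^*=\max_j\mu_j$ and $\Delta_j=\mu^*-\mu_j$. In round $t$ the player chooses $J_t$, which generates a fresh reward $R_t$. The delays $\tau_t\in\{0,1,\dots\}$ are i.i.d. with law $p$ and independent of the rewards. The player observes
$$X_t=\sum_{u\le t}R_u\,\mathbb I\{u+\tau_u=t\}.$$

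**Regret definition.** The regret is $\mathfrak R_T=\sum_{t\le T}\Delta_{J_t}$. The horizon $T$ is known.

**Assumption 1.** The player knows an integer $d\ge2$ with $\mathbb E[\tau]\le d$.

Nothing else about $p$ is known. Let $\mathfrak R^*(K,T,d)$ be the infimum, over randomized policies, of the supremum of $\mathbb E[\mathfrak R_T]$ over instances satisfying Assumption 1. Throughout, $C$ and $c$ denote positive absolute constants that may change between occurrences.

## 3 Our Algorithm

A *mixture* is a probability vector over the arms. Let $\alpha_t$ be the mixture from which $J_t$ is drawn. A *model* is a pair $(\mu',p')$ with $\mu'\in[0,1]^K$ and $p'$ of mean at most $d$. It is *consistent* if, for every interval $I$ of at most $d$ rounds already played,
$$\Big|\sum_{t\in I}X_t-\sum_u\langle\alpha_u,\mu'\rangle\,p'(I-u)\Big|\le d^{4/5}.$$
The second sum is the model's *prediction*. If no model is consistent, play continues arbitrarily.

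**Algorithm 1.** The input is $K,T,d$ and a parameter $\kappa\in\{1,K\}$.

1. *Find a contrast.* Search for a mixture whose mean differs from that of the uniform mixture (Appendix B.1).
2. *Encode the means.* Play the schedule of Appendix B.2 or B.3.
3. *Eliminate.* Let $\mathcal B$ be the set of arms that are optimal in some consistent model.
4. *Bridge and check.* Play one arm of $\mathcal B$ for $\lceil\Phi\rceil d$ rounds, then each arm of $\mathcal B$ for $8d$ rounds. Let $\epsilon$ be $2d^{-1/5}$ plus the supremum of $\max_{i,j\in\mathcal B}(\mu'_i-\mu'_j)$ over the models still consistent.
5. *Play optimistically.* Restart the clock and give each arm of $\mathcal B$ index $\infty$. Repeatedly play a block of an arm with largest index. The successive blocks of each arm have lengths $1,2,4,\dots$. After a block $(a,b]$ of length $n$, the arm's index becomes
$$\frac1n\sum_{a<t\le b}X_t+\frac{\epsilon d}n+\frac{2d}b+w_n,\qquad w_n=\sqrt{\frac{\log(e+T/(\kappa n))}{n}}.$$

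The *short version* runs only Step 5, on all arms, with $\epsilon=1$. We use it when (1) fails, when $T>e^{3\sqrt d}$, or when $d$ is below an absolute constant.

## 4 Regret Analysis

### 4.1 Upper Bounds

**Estimation of error bounds.** The first two steps remove all clearly suboptimal arms while using far fewer than $d$ rounds per arm.

**Lemma 1.** *Suppose (1) holds and $d$ is large. Steps 1 and 2 take at most $CKd/\Phi$ rounds. With probability at least $1-C/\Phi$, every $j\in\mathcal B$ has $\Delta_j\le C/\Phi$.*

The proof occupies Appendices B.1–B.3.

**Regret bounds.** Lemma 1 leads to the following guarantee.

**Theorem 2.** *Under Assumption 1, the short version satisfies*
$$\mathbb E[\mathfrak R_T]\le C\sum_{j:\Delta_j>0}\Big(\frac{\log(e+T\Delta_j^2)}{\Delta_j}+d\Big)\ \text{ if }\kappa=1,\qquad \mathbb E[\mathfrak R_T]\le C(\sqrt{KT}+Kd)\ \text{ if }\kappa=K.$$
*If (1) also holds, Algorithm 1 with $\kappa=K$ satisfies*
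$$\mathbb E[\mathfrak R_T]\le C(\sqrt{KT}+Kd/\Phi).$$
*If (1) holds, $\kappa=1$ and $T\le e^{3\sqrt d}$, it satisfies*
$$\mathbb E[\mathfrak R_T]\le C\sum_{j:\Delta_j>0}\frac{\log(e+T\Delta_j^2)}{\Delta_j}+\frac{CKd}\Phi.$$

*Proof (sketch).* Once the remaining means are within $\epsilon$ of each other, the rewards entering and leaving a block cancel up to about $\epsilon d$. By Lemma 1, $\epsilon$ is typically $O(1/\Phi)$. The full proof is in Appendix B.4. □

### 4.2 Lower Bounds

**Theorem 3.** *For all $K,d\ge2$ and $T\ge1$,*
$$\mathfrak R^*(K,T,d)\ge c\min\{T,\ \sqrt{KT}+d+Kd/\log d\}.$$
*If (1) holds, then also $\mathfrak R^*(K,T,d)\ge c\min\{T,Kd/\Phi\}$.*

The proof is in Appendix C. Since $\mathfrak R_T\le T$, the two theorems give our main result.

**Corollary 4.** *Under (1), for every $T\ge1$,*
$$c\min\{T,\sqrt{KT}+Kd/\Phi\}\le\mathfrak R^*(K,T,d)\le C\min\{T,\sqrt{KT}+Kd/\Phi\}.$$

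**Remark.** The hard instances have Bernoulli rewards and $\mathbb E[\tau^2]\le d^2$. Knowing that $\mathbb V(\tau)\le d^2$ therefore does not change the rate.

## 5 Conclusion

In the range (1), the minimax cost of an unknown anonymous delay of mean at most $d$ is $Kd/\Phi$. We have not determined the exact order outside this range, where a factor $O(\log d)$ remains. Our constants are large, and we do not claim that the search over consistent models is computationally efficient. A practical algorithm with the same rate would be of interest.

# Appendix

## A Preliminaries

### A.1 Notation

Under (1), we say there are *few arms* if $\log d\ge C_0\log K$, and *many arms* otherwise. In each proof the constant $C_0$ is chosen after those of the few-arm argument, and the threshold for "$d$ large" is chosen last.

Always $\Phi\le C\log d$, and with many arms $\Phi\asymp\log d$. With few arms, $\ell=\log K$, $\log d\le\sqrt K$, and any fixed power of $K$ is at most $d$.

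We write $\bar v$ for the average coordinate of $v$, $\|v\|$ for its Euclidean norm, and $\hat f(s)=\int_0^\infty f(u)e^{-su}du$. Auxiliary parameters are local to each construction.

### A.2 Useful Results

**(F1)** (Freedman, 1975.) A martingale with increments bounded by 1 and predictable variance at most $d$ deviates by more than $x$ with probability at most $2e^{-x^2/(2d+x)}$.

**(F2)** (Canonical factorization; Garnett, 1981, Ch. II.) If $P\not\equiv0$ is analytic and $|P|\le1$ on $\Re s>0$, then
$$-\log|P(s)|=\sum_aG(s,a)+\int\frac{\Re s\ d\nu(y)}{|s-\mathrm iy|^2}+\nu_\infty\Re s,\qquad G(s,a)=\tfrac12\log\Big(1+\frac{4\Re s\,\Re a}{|s-a|^2}\Big).$$
Here $a$ runs over the zeros with multiplicity, and $\nu,\nu_\infty\ge0$.

**(F3)** (Cf. Fickus and Mixon, 2012.) For large $K$ and $N=100K$, there is $A\in\mathbb R^{N\times K}$ with $\|A\|\le2$ such that any $0.99N$ of its rows have smallest singular value at least $0.4$.

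Indeed, the singular values of a standard Gaussian $N'\times K$ matrix lie in $\sqrt{N'}\pm(\sqrt K+t)$ except with probability $2e^{-t^2/2}$. Take $t=0.4\sqrt N$, a union bound over at most $e^{0.057N}$ row sets, and divide by $\sqrt N$.

**(F4)** A sum of independent Bernoulli variables with integer mean has a mode at its mean (Darroch, 1964). Any such sum, with arbitrary mean and variance $\sigma^2$, is within $C/\sigma$ in total variation of the normal variable with that mean and variance, rounded to the nearest integer (Chen et al., 2011, Theorem 7.1).

**(F5)** (Roos, 2015, Theorem 1.1.) Suppose independent particles $u$ land in cell $t$ with probability $E_{ut}$, or in no cell. The cell counts are within
$$7.8\sum_{u,t}\frac{E_{ut}^2}{\sum_{u'}E_{u't}}\le7.8\sum_t\max_uE_{ut}$$
in total variation of independent Poisson variables with the same means.

## B Results for the Upper Bound

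Let $Q_t=\sum_{u\le t}R_u\mathbb I\{u+\tau_u>t\}$ be the outstanding reward, and let $\bar Q_t=\sum_{u\le t}\mu_{J_u}\mathbb P(u+\tau>t)$. Let $\mathcal E$ be the event that, in all rounds up to $e^{3\sqrt d}$, the true model is consistent and $|Q_t-\bar Q_t|\le d^{4/5}$.

Each of these deviations is a martingale sum over $u$ with predictable variance at most $d$. By (F1) and a union bound, $\mathbb P(\mathcal E^c)\le e^{-3\sqrt d}$. On $\mathcal E$, the set $\mathcal B$ contains every optimal arm. If the horizon ends during Steps 1–4, we complete them for the analysis, which only increases the regret.

**Outline of proof of Lemma 1.** If $\max_j|\mu_j-\bar\mu|<1/\Phi$, the claim about gaps is trivial. We therefore assume
$$\max_j|\mu_j-\bar\mu|\ge1/\Phi.\tag{2}$$
We work on $\mathcal E$. We show that, outside an event of probability $C/\Phi$, every model consistent after Step 2 has $\|\mu'-\mu\|_\infty\le C/\Phi$. This implies the claim.

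Put $k=K$ with few arms and $k=\lfloor\min\{K,d\}^{1/100}\rfloor$ with many. In both cases $\Phi\le C\log^3k$.

### B.1 Finding a Contrast

Measure time in units of $d$ rounds. A mixture-valued function $\alpha(u)$ is played by setting $\alpha_t=d\int_{(t-1)/d}^{t/d}\alpha$. Let $f_v(u)=\langle\alpha(u),v\rangle$ and $F(u)=\mathbb P(\tau\le ud)$. Then $\int_0^\infty(1-F)\le1$ and $1-F(u)\le1/u$. The total prediction up to round $t$ is exactly $d\,Y(t/d)$, where
$$Y(u)=\int_0^uF(u-r)f_\mu(r)\,dr.$$
Primes denote the corresponding objects in another model. Fix a smooth $W:\mathbb R\to[0,1]$, supported in $[0,1]$, with integral $1/2$.

**Step 1.** Let $g=\lceil k^{1/4}\rceil$, $h=\lceil k^{1/8}\rceil$ and $b=\lceil k^{1/2}\rceil$. Split the arms into $\lceil K/g\rceil$ groups of size at most $g$. Draw $\lceil\log_2k\rceil$ independent uniform subsets $S$ of each group. Let $\beta_S$ put mass $1/g$ on each arm of $S$ and spread the rest uniformly over all arms. Its contrast is
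$$D_S(v)=\langle\beta_S,v\rangle-\bar v=\frac1g\sum_{j\in S}(v_j-\bar v).$$

Play uniformly for time $b$. Then give each $S$ a window of length $h$. At time $u$ into its window, put weight $W(u/h)$ on $\beta_S$ and the rest on the uniform mixture. Finally choose a consistent model with means $\tilde\mu$, choose $S$ maximizing $|D_S(\tilde\mu)|$, and set $\beta=\beta_S$ and $D=D_S$.

This takes time $O(Kk^{-1/8}\log k)=O(K/\Phi)$.

**Lemma 5.** *Outside an event of probability $1/k$, we have $|D(\mu)|\ge c/(\Phi k^{1/4})$, and every model consistent after Step 1 satisfies*
$$D(\mu')=D(\mu)(1+O(k^{-1/8})),\qquad\bar\mu'=\bar\mu(1+O(k^{-1/2}))+O(d^{-1/5}).$$

*Proof.* Adding or removing the arm in (2) changes $D_S(\mu)$ by at least $1/(g\Phi)$. Hence $D_*=\max_S|D_S(\mu)|\ge1/(2g\Phi)$ except with probability $1/k$.

In every model, $Y(b)-Y(b-1)=\bar\mu(1-O(1/b))$. This gives the claim about $\bar\mu'$.

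The outstanding contribution of $f_\mu-\bar\mu$ is always at most $D_*$ in absolute value. So the increment of $Y$ over the window of $S$ is
$$h\bar\mu+hD_S(\mu)/2+O(D_*+h/b).$$
Consistency gives $|D_S(\mu)-D_S(\mu')|\le C(D_*+D_*')/h+C/b$ for all $S$. Since $1/b\le D_*/h$, we get $D_*'\le2D_*$, and the differences are at most $CD_*/h$. In particular, the selected set has $|D(\mu)|\ge D_*/2$. □

### B.2 Many Arms

Let $L=\lfloor\frac1{14}\log_2k\rfloor\asymp\Phi$, and use slots of $w=\lceil d/L\rceil$ rounds. Let $q$ be the law of $\lfloor(U+\tau)/w\rfloor$, with $U$ uniform on $\{0,\dots,w-1\}$. Its mean is $\mathbb E[\tau]/w\le L$. A slot played with mean $f$ contributes $q_rf$ to the predicted average $r$ slots later. Consistent models agree on each slot average within $2Ld^{-1/5}\le k^{-3}$.

**Calibration.** Play uniformly for $k^3$ slots, then play $\beta$ for $k^3$ slots. Up to $O(L/k^3)$, a model predicts $\bar\mu'$ in the last uniform slot, and $\bar\mu'+D(\mu')\sum_{r\le i}q'_r$ in slot $i=0,1,\dots$ of $\beta$.

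Consistent models therefore agree on $\bar\mu'$ within $CL/k^3$. Using the last slot, they also agree on $D(\mu')$ within $CL/k^3$. Choose one such model, with slot law $\tilde q$. By Lemma 5, all the others satisfy
$$\sum_{r<k}|q'_r-\tilde q_r|\le\frac{CkL}{k^3|D(\mu)|}\le\frac1k.\tag{3}$$

**Choice of slots.** Let $P(z)=\sum_{r<k}\tilde q_rz^r$. Let $H$ be the $2k\times k$ matrix whose column $r$ lists the coefficients of $z^rP$.

Jensen's inequality gives $P(1/2)\ge2^{-L}-2^{-k}\ge2^{-L-1}$. On the unit circle, $|P|\le1$ and the Poisson kernel at $1/2$ is at least $1/3$. So the geometric mean of $|P|$ on the circle is at least $P(1/2)^3\ge\sqrt\eta$, where $\eta=2^{-6L-6}$.

A polynomial with constant term 1 has geometric mean modulus at least 1. By Parseval's identity, each column of $H$ is therefore at distance at least $\sqrt\eta$ from the span of the later columns. Thus the volume spanned by the columns satisfies $\operatorname{vol}(H)\ge\eta^{k/2}$.

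Choose a column set $S$ maximizing $\eta^{-|S|}\operatorname{vol}(H_S)$. The maximum is at least $\eta^{-k/2}$ and all volumes are at most 1, so $|S|\ge k/2$. By maximality, each selected column is at distance at least $\eta$ from the span of the other selected columns. Hence
$$\|Hx\|\ge\eta\|x\|_\infty\quad\text{for $x$ supported on }S.\tag{4}$$

**Testing.** A frame has $k$ uniform slots, $k$ data slots and $k$ more uniform slots. Assign one new arm to each data slot in $S$, and play uniformly in the unused slots. At most $\lceil2K/k\rceil$ frames cover all arms. Step 2 therefore takes $O(Kw)=O(Kd/\Phi)$ rounds.

For a frame, put $x'_r=\mu'_j-\bar\mu'$ if slot $r$ holds arm $j$, and $x'_r=0$ otherwise. Lags of at least $k$ have mass at most $L/k$. So by (3), the predictions for the last $2k$ slots are $\bar\mu'+(Hx')_i+O(L/k)$. Consistency gives $\|H(x-x')\|\le CL/\sqrt k$. By (4),
$$\|\mu-\mu'\|_\infty\le CLk^{-1/14}\le C/\Phi.$$
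This proves Lemma 1 with many arms.

### B.3 Few Arms

**Choice of parameters.** Let $B$ be a large integer constant, and let $C_1\ge8$ be a constant chosen after $B$. Set
$$m=\Big\lfloor\tfrac1{100}\log\tfrac{\log d}\ell\Big\rfloor,\quad N=100K,\quad n=\frac{2\pi BN}m,\quad\theta=\frac{\log n}{8n},\quad x_0=m\ell,\quad t_0=\Big\lceil\frac{C_1n}{x_0}\Big\rceil.$$
Then $t_0\le CK/\Phi\le K$ and $K^{0.99}\le n\le CK$.

Draw $\vartheta$ uniformly from $[0,2\pi]$, and put $\varrho=K^{-1/20}$. For $1\le i\le N$ define
$$x_i=x_0e^{(2\pi Bi+\vartheta)/n},\quad s_i=x_ie^{\mathrm i(\pi/2-\theta)},\quad t_i=n/x_i,\quad\mathbb D_i=\{s:|s-s_i|\le\varrho x_i/n\}.$$
All $x_i$ are at most $x_*=x_0e^{m+1}\le K^{1/100}$. The value $s_i^{-\mathrm in}$ does not depend on $i$.

**Step 2.** Let $r=\bar{\tilde\mu}/D(\tilde\mu)$, and define $a\in\mathbb C$ by $a\,\Gamma(1+\mathrm in)s_i^{-\mathrm in}=-r$. Since $|\Gamma(1+\mathrm in)|^2=\pi n/\sinh(\pi n)$, we have $|a|\le|r|n^{-3/8}$. This is at most $1/8$ on the event of Lemma 5. If $a$ is larger or undefined, the algorithm takes $a=0$.

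Let $\chi$ be a smooth $[0,1]$-valued cutoff, equal to 1 on $[n/(4x_*),4n/x_0]$ and supported in $[n/(8x_*),8n/x_0]$, with $|\chi^{(q)}(u)|\le C_qu^{-q}$. With $A$ from (F3) and $\eta=K^{-10}$, put
$$\gamma(u)=\chi(u)\big(\tfrac14+2\Re[au^{\mathrm in}]\big),\qquad\psi_l(u)=4W\Big(\frac u{t_l}-1\Big)\Re\frac{\mathrm ie^{s_lu}}{s_lt_l},\qquad\phi_j=\sum_lA_{lj}\psi_l.$$
From the end of Step 1 until time $t_0$, play
$$\alpha_j(u)=\frac{1-\gamma(u)}K+\gamma(u)\beta_j+\eta\big(\phi_j(u)-\bar\phi(u)\big).$$

This is a mixture, because $0\le\gamma\le1/2$ and $|\psi_l|\le1$. Step 1 ends by time $K^{0.9}$, before any of these signals begins. For the analysis, extend the schedule by the uniform mixture after $t_0$.

**Lemma 6.** *For any points $z_i\in\mathbb D_i$ there is a matrix $M$ with $\|M-I\|\le1/20$ such that, whenever $\|v\|_\infty\le2$,*
$$z_i\hat f_v(z_i)=\bar v-rD(v)(z_i/s_i)^{-\mathrm in}+\mathrm i\eta\,\big(MA(v-\bar v\mathbf 1)\big)_i+O(K^{-100}).\tag{5}$$

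*Proof.* Let $s$ lie in one of the discs. The constant part of $f_v$ contributes $\bar v$. The bumps of Step 1 and the term $\chi/4$ vary on time scales at least $K^{1/8}$, while $|s|\ge1$. Repeated integration by parts makes their transforms smaller than any fixed power of $1/K$.

For the chirp, use $s\int_0^\infty u^{\pm\mathrm in}e^{-su}du=\Gamma(1\pm\mathrm in)s^{\mp\mathrm in}$. With the lower sign this is exponentially small in $n$.

To insert $\chi$, substitute $u=e^y$. On the support of $1-\chi$, the exponent $\pm\mathrm iny-se^y$ has derivative of modulus at least $c(n+|s|e^y)$. Its higher derivatives have modulus $|s|e^y$. Integrating by parts $q$ times bounds the integral against $1-\chi$ by $C_qn^{-q}/\Re s$. Since $\Re s\ge c/K$, this gives the second term of (5).

The third term holds with $M_{il}=-\mathrm iz_i\hat\psi_l(z_i)$, that is,
$$M_{il}=\frac{z_i}{s_l}\,\omega\big((z_i-s_l)t_l\big)-\frac{z_i}{\overline{s_l}}\,\omega\big((z_i-\overline{s_l})t_l\big),\qquad\omega(\zeta)=2\int_1^2W(u-1)e^{-\zeta u}du.$$
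For $i=l$ the first term is $1+O(\varrho)$. For $i\ne l$ its argument satisfies $|\zeta|\ge c\min\{B|i-l|,n\}$. In the second term, always $|\zeta|\ge n/2$.

In these last two cases, the prefactor is at most $1+|\zeta|/n$, and $-\Re\zeta\le\theta\min\{2|\zeta|,n\}+C$. Convexity gives $e^{2\theta y}\le1+y$ on $[0,n]$. Also $|\omega(\zeta)|\le C|\zeta|^{-4}\max\{1,e^{-2\Re\zeta}\}$. So each such term is at most $C|\zeta|^{-2}$.

The absolute row and column sums of $M-I$ are therefore at most $C(\varrho+B^{-2}+N/n^2)$, with $C$ independent of $B$. Choose $B$ so that this is at most $1/20$ for large $d$, and apply Schur's test. □

Let $\hat p(s)=\mathbb E[e^{-s\tau/d}]$ and $U=-\log|\hat p|$. Jensen's inequality gives $U(1)\le1$.

**Lemma 7.** *With probability at least $1-CK^{-1/25}$ over $\vartheta$, the following holds. For every choice of $z_i\in\mathbb D_i$, at least $0.99N$ indices satisfy $U(z_i)\le C_2x_i/m$. The constant $C_2$ depends only on $B$.*

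*Proof.* Call $i$ *spoiled* if the concentric disc $2\mathbb D_i$ contains a zero of $\hat p$. We have $G(1,\zeta)\ge2\Re\zeta/|1+\zeta|^2$. So a zero $\zeta$ that can spoil an index has $G(1,\zeta)\ge c\theta/x_*$, and by (F2) there are at most $Cx_*/\theta$ such zeros. Each spoils at most one index, and does so with probability at most $C\varrho$. By Markov's inequality, at most $N/200$ indices are spoiled, except with probability $C\varrho x_*\le CK^{-1/25}$.

Now sum over unspoiled indices only. We claim that for every $\zeta$ in the half-plane outside their doubled discs,
$$\sum_iG(z_i,\zeta)/x_i\le Cn\,\Re\zeta/(1+|\zeta|)^2\le Cn\,G(1,\zeta).\tag{6}$$

*Far indices.* If $|z_i-\zeta|\ge\theta x_i/4$, the $i$th term is at most
$$\frac{C\theta\,\Re\zeta}{(x_i-|\zeta|)^2+\theta^2x_i^2}.$$
The $x_i$ in $[|\zeta|/2,2|\zeta|]$ are spaced at least $|\zeta|/n$ apart, and $n\theta\ge1$. They contribute at most $Cn\Re\zeta/(1+|\zeta|)^2$. The others contribute at most $CN\theta\Re\zeta/(1+|\zeta|)^2$, and $N\theta\le n$.

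*Near indices.* There are $O(n\theta)$ remaining indices. For them, $x_i\asymp|\zeta|$ and $\Re\zeta\asymp\theta|\zeta|$. The nearest has $G\le\log(Cn\theta/\varrho)\le Cn\theta$. For $j\ge2$, the $j$th nearest has $G\le\log(Cn\theta/j)$. Together they contribute at most $Cn\theta/|\zeta|$. This proves (6).

The other kernels in (F2) are limits of positive multiples of $G(\cdot,\zeta)$, as $\zeta\to\mathrm iy$ or $\zeta\to+\infty$. Hence
$$\sum_iU(z_i)/x_i\le CnU(1)\le CBN/m.$$
So at most $N/200$ unspoiled indices have $U(z_i)/x_i>C_2/m$. □

**Identifying the means.** Work on the events of Lemmas 5 and 7. Let $(\mu',p')$ be consistent at time $t_0$.

By (2), $\bar\mu\ge K^{-2}$. Lemma 5 and (5) then give, on $\mathbb D_i$,
$$s\hat f_{\mu'}(s)/\bar\mu'=1-(s/s_i)^{-\mathrm in}+O(K^{-1/8}).$$
The main term vanishes at $s_i$ and has modulus at least $\varrho/2$ on the boundary. By Rouché's theorem, $\hat f_{\mu'}$ has a zero $z_i\in\mathbb D_i$.

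Consistency and the Lipschitz property of $Y$ give $|Y-Y'|\le3t_0d^{-1/5}$ on $[0,t_0]$. Also $|Y(u)-Y'(u)|\le u$ everywhere. Since $\hat Y=\hat p\hat f_\mu/s$ and $\hat Y'(z_i)=0$,
$$|\hat p(z_i)\,z_i\hat f_\mu(z_i)|\le K^3\big(d^{-1/5}+e^{-t_0\Re z_i}\big).$$

We have $t_0\Re z_i\ge C_1x_i/(20m)$ and $\ell\le x_i/m\le e\ell(\log d/\ell)^{1/100}$. Choose $C_1$, and then $C_0$, large in terms of $C_2$. On the set $S$ of indices given by Lemma 7, we obtain $|z_i\hat f_\mu(z_i)|\le K^{-50}$.

Apply (5) to $v=\mu-(\bar\mu/\bar\mu')\mu'$, which has $\bar v=0$. With the real number $y=rD(v)$,
$$\big|-y(1+O(\varrho))+\mathrm i\eta(MAv)_i\big|\le2K^{-50}\qquad(i\in S).$$
The vector $y\mathbf 1$ is real and $\mathrm i\eta Av$ is imaginary. By (F3), the Euclidean norm of the left side over $S$ is at least
$$\frac{|y|\sqrt{|S|}+0.4\eta\|v\|}{\sqrt2}-C\varrho|y|\sqrt{|S|}-0.1\eta\|v\|\ge0.1\eta\|v\|.$$
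Thus $\|v\|\le K^{-30}$, and $\|\mu-\mu'\|_\infty\le CK^{-1/2}$. This completes the proof of Lemma 1. □

### B.4 Regret Bounds

*Proof of Theorem 2.* For $\kappa=K$ we may assume $T\ge K$. If $d$ is bounded then so is $\Phi$. If (1) holds and $T>e^{3\sqrt d}$, then $Kd\le\sqrt{KT}$. In these cases the bounds for the short version suffice.

**Steps 1–4.** The event $\mathcal E^c$ costs at most 1. On $\mathcal E$, let $s$ and $s'$ be the ranges over $\mathcal B$ of $\mu$ and of a model $\mu'$ consistent after Step 4.

That model's average prediction over the $8d$ rounds of arm $j$ is within $s'/8+1/\Phi$ of $\mu'_j$. Consistency gives $s'\le s+(s+s')/4+C/\Phi$. Hence
$$s+2d^{-1/5}\le\epsilon\le2s+C/\Phi.$$
By Lemma 1, $\mathbb E[\epsilon\,\mathbb I_{\mathcal E}]\le C/\Phi$, and Steps 1–4 cost at most $CKd/\Phi$.

**Bounding the indices.** Fix an optimal arm. We claim that after a block $I=(a,b]$ of length $n$, the index is
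$$\ge\mu^*+\xi+w_n\ \text{ for the optimal arm},\qquad\le\mu_j+\xi+w_n+\frac{V_j}n+\frac{2d}b\ \text{ for a suboptimal arm }j.\tag{7}$$
Here $\xi$ is a centred average of $n$ independent $[0,1]$ variables belonging to that block, and $V_j$ is specified below. Note that $\sum_IX_t=\sum_IR_t+Q_a-Q_b$.

For the full version, work on $\mathcal E$, and set $\Delta_{J_u}=\mu^*$ for times before the game began. Then
$$\bar Q_a-\bar Q_b=\Delta_j\sum_{u\in I}\mathbb P(u+\tau>b)-\sum_{u\le a}\Delta_{J_u}\mathbb P(u+\tau\in I).$$
The first term is at most $sd$. So is the part of the second sum that comes from Step 5. Earlier times contribute at most
$$\sum_{t\in I}\mathbb P(\tau\ge t)\le\min\{d,nd/(a+1)\}\le2nd/b.$$
This gives (7) with $V_j=2\epsilon d$, and $\sum_j\mathbb E[V_j\mathbb I_{\mathcal E}]\le CKd/\Phi$.

For the short version, the rewards both generated and received in $I$ have mean total at least $n\mu_j-d$. This gives the lower bound in (7). The upper bound holds with $V_j=d+\max Q_a$, where the maximum is over the block starts of arm $j$.

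Independence of the delays gives $\mathbb E[e^{Q_t}]\le e^{2d}$, so $\mathbb E(Q_t-2d-x)^+\le e^{-x}$. Different arms have different block starts. Taking $x=\log(T/\kappa)$ and summing over $t$ gives
$$\sum_{j:\Delta_j>0}\mathbb E[V_j]\le\kappa+\sum_{j:\Delta_j>0}\big(3d+\log(T/\kappa)\big).$$
This is within the claimed bounds, since $K\log(eT/K)\le C\sqrt{KT}$ and $\log(eT)\le C\log(e+T\Delta_j^2)/\Delta_j$.

**Counting plays.** Let $Z$ be the largest value of $(-\xi-w_n)^+$ over the blocks of the optimal arm. Hoeffding's inequality gives
$$\mathbb P(Z\ge x)\le\sum_{n=1,2,4,\dots}\frac{\kappa n}Te^{-2nx^2}\le\frac{C\kappa}{Tx^2}.\tag{8}$$

Suppose $\Delta_j>2Z$. A block of arm $j$ can be followed by another, of cost at most $2n\Delta_j$, only if one of the four error terms in (7) is at least $\Delta_j/8$. We sum the cost in each case.

- The term $\xi$ costs at most $C/\Delta_j$ in expectation, by Hoeffding's inequality.
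- The term $w_n$ costs at most $C\log(e+T\Delta_j^2/\kappa)/\Delta_j$.
- The term $V_j/n$ costs at most $CV_j$.
- The term $2d/b$ requires $n\le b\le16d/\Delta_j$, so it costs at most $Cd$ per arm.

The full version needs a better bound in the last case. If $b>d^2$, then $d\le16/\Delta_j$, so such blocks cost at most $C/\Delta_j$. Otherwise the cost is at most $32dn/b\le32d\sum_{t\in I}1/t$. Summed over all arms, this is at most $Cd\log d\le CKd/\Phi$, by (1).

The first pull of arm $j$ costs $\Delta_j\le1/\Delta_j$. It remains to count the arms with small gaps.

For $\kappa=1$, arms with $\Delta_j\le2Z$ cost at most $\sum_jT\Delta_j\mathbb P(Z\ge\Delta_j/2)\le C\sum_{j:\Delta_j>0}1/\Delta_j$.

For $\kappa=K$, arms with $\Delta_j\le\max\{2Z,\sqrt{K/T}\}$ cost at most $2T\mathbb E[Z]+\sqrt{KT}\le C\sqrt{KT}$, by (8). Every other arm has $\log(e+T\Delta_j^2/K)/\Delta_j\le C\sqrt{T/K}$. □

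## C Results for the Lower Bound

Zero delay gives the bound $c\min\{T,\sqrt{KT}\}$ (Auer et al., 2002). Constant delay $d$ gives $\min\{T,d\}/2$. These prove the first claim of Theorem 3 when $K\le C\log d$, and both claims when $d$ is bounded. We assume from now on that $d$ and $K/\log d$ are large.

**Outline of proof.** Appendix C.1 studies a game in which rewards are revealed in pools. Appendix C.2 reduces a fixed delay law to this game and proves the bound $Kd/\log d$. This also settles the case of many arms. Appendix C.3 treats few arms by randomizing the delay law.

### C.1 Pooled Observations

Rewards are Bernoulli. Let $\pi$ be the product density on $[0.1,0.12]^K$ with marginals proportional to $(x-0.1)^4(0.12-x)^4$. Put $\pi_j(\mu)=\pi(\mu-0.04e_j)$. Under $\pi_j$, every arm other than $j$ has gap at least $0.02$. For a fixed policy, let $\mathbb P_0$ and $\mathbb P_j$ be the joint laws of parameters and transcript under $\pi$ and $\pi_j$.

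A *pooled game* has $T_0$ rounds, divided into blocks. After each block, its pulls are partitioned into pools using independent randomness. The player sees the partition. For each pool $b$, the player also sees a fresh sum $y_b$ of independent Bernoulli variables with means $(1-\gamma)\mu_{J_u}$, $u\in b$. Here $0\le\gamma\le1/2$, and other signals may be observed too.

Let $\mathcal L(\mu)$ be the product of the probabilities of the $y_b$. The *functional* of pool $b$ is $v\mapsto\sum_{u\in b}v_{J_u}$.

**Lemma 8.** *Let $P_f(y)$ be the probability that independent Bernoulli variables with means $f\in[1/20,1/5]^n$ sum to $y\in\{0,\dots,n\}$. Put $Z=1+(y-\sum f_u)^2/n$. If $\sum v_u=0$, then*
$$|\partial_v\log P_f(y)|\le CZ\|v\|/\sqrt n,\qquad|\partial_v^2\log P_f(y)|\le CZ^2\|v\|^2/n.$$

*Proof.* Differentiating the probability of each outcome gives $|\partial_v^qP_f|\le(20\|v\|_1)^qP_f$ for $q=1,2$. This suffices when $|y-\sum f_u|\ge cn$, since then $Z\ge c^2n$.

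Otherwise choose $r\in[1/2,3/2]$ with $\sum_urf_u/(1+(r-1)f_u)=y$. Then $|r-1|^2\le CZ/n$. With $z=re^{\mathrm it}$ and $\zeta=z-1$,
$$P_f(y)=\frac1{2\pi}\int_{-\pi}^\pi z^{-y}\prod_u(1+f_u\zeta)\,dt.$$
Let $A$ be the integrand at $t=0$. The integrand has modulus at most $Ae^{-cnt^2}$. The tilted sum has mean $y$, so (F4) and Chebyshev's inequality give $P_f(y)\ge cA/\sqrt n$.

The first two derivatives in direction $v$ multiply the integrand by
$$E=-\zeta^2\sum_u\frac{v_uf_u}{1+f_u\zeta}\qquad\text{and}\qquad E^2-\zeta^2\sum_u\frac{v_u^2}{(1+f_u\zeta)^2},$$
where we used $\sum v_u=0$. We have $|1+f_u\zeta|\ge1/2$ and $|\zeta|^2\le C(Z/n+t^2)$. Integration gives both bounds. □

**Lemma 9.** *There is an absolute $c_1>0$ with the following property. Suppose the expected number of pools under $\mathbb P_0$ is at most $K$. On an event of probability at least $0.9$, let $V$ be any subspace of codimension at most $c_1K$ on which all pool functionals vanish. Let $v_j$ be the orthogonal projection of $0.04e_j$ onto $V$. Then at least $K/2$ indices $j$ satisfy*
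$$\pi_j(\mu+v_j)\,\mathcal L(\mu+v_j)\ge c\,\pi(\mu)\,\mathcal L(\mu).$$

*Proof.* Let $\delta_i$ be the distance from $\mu_i$ to $\{0.1,0.12\}$. For pool $b$, let $Z_b$ be as in Lemma 8. Define $g_b\in\mathbb R^K$ by letting $\langle g_b,x\rangle$ be the derivative of the pool's log probability along $((1-\gamma)x_{J_u})_{u\in b}$, centred to sum zero.

The $g_b$ are martingale differences with $\|g_b\|\le CZ_b$. Each $Z_b^2$ has conditional mean at most $C$. Put $g=\sum_bg_b$. By Markov's inequality, with probability at least $0.9$,
$$\|g\|^2+\sum_bZ_b^2+\sum_i\delta_i^{-4}\le CK.$$

Let $P$ be the projection onto $V^\perp$. Then $\pi_j(\mu+v_j)=\pi(\mu-0.04Pe_j)$. For small $c_1$, the Cauchy–Schwarz inequality gives
$$\sum_j\sum_iP_{ij}^2/\delta_i^2=\sum_iP_{ii}/\delta_i^2\le\sqrt{c_1K\cdot CK}\le K/4.$$
So all but $K/4$ indices $j$ satisfy $\sum_iP_{ij}^2/\delta_i^2\le1$. For these, each coordinate $i$ moves by less than $\delta_i/2$, and Taylor's theorem gives
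$$\log\frac{\pi_j(\mu+v_j)}{\pi(\mu)}\ge-|\langle\nabla\log\pi(\mu),Pe_j\rangle|-C.$$
The segment from $\mu$ to $\mu+v_j$ lies in $[0.1,0.16]^K$, and each $Z_b$ is constant on it. By Lemma 8,
$$\log\frac{\mathcal L(\mu+v_j)}{\mathcal L(\mu)}\ge-|\langle g,v_j\rangle|-C\sum_b\frac{Z_b^2}{|b|}\sum_{u\in b}(v_j)_{J_u}^2.$$

Summed over $j$, the squares of the two inner products are at most $\|\nabla\log\pi\|^2+\|g\|^2\le CK$. The last term also sums to at most $CK$, since $\sum_j(v_j)_i^2\le1$. So all three are bounded by a constant outside another $K/4$ indices. □

**From densities to regret.** Suppose that for every transcript and every $j$ we have an injective, volume-preserving map of the parameters. Suppose that with $\mathbb P_0$-probability at least $3/4$, for at least $K/2$ values of $j$, the $\mathbb P_j$-density at the image is at least $c$ times the $\mathbb P_0$-density at the original point.

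Let $T'=\min\{T,T_0\}$, and extend the policy arbitrarily if $T<T_0$. At most one arm is played in more than half of the first $T'$ rounds. A change of variables for each fixed transcript therefore gives
$$\frac1K\sum_j\mathbb P_j(\text{arm $j$ is played at most $T'/2$ times by round }T')\ge c.\tag{9}$$
This implies regret at least $cT'$ on some instance.

### C.2 A Fixed Delay Distribution

For integers $m,L\ge1$, put $\lambda_i=8m2^iL$ for $0\le i<m$. Let $\mathsf T_1$ be a sum of independent exponential stages, $2^iL$ of them with rate $\lambda_i$, starting with those of rate $\lambda_0$. Then $\mathbb E[\mathsf T_1]=1/8$.

Use blocks of $w=\lfloor d/(64m)\rfloor$ rounds and the delay $\tau=w+\lceil d\mathsf T_1\rceil$. Then $\mathbb E[\tau^2]\le d^2$, and no reward arrives within its own block.

Consider a pull in round $u$ of a block ending in round $e$. Its *label* is the number of stages finished within time $(e-u)/d$. Call the pull *early* if its label is at least $L$. This has probability at most $(L/8)^L/L!\le\exp(-L)$. By memorylessness, the law of the arrival round given a label $i<L$ depends only on $e$ and $i$.

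Now take $m=1$, $L=\lceil\log d\rceil$ and $T_0=\lfloor c_2Kd/L\rfloor$. Pool the pulls of a block by label, and give each early pull its own pool. A player of this pooled game, with $\gamma=0$, can simulate the original feedback exactly.

The expected number of pools is at most $L\lceil T_0/w\rceil+T_0/d\le Cc_2K+L$. For small $c_2$, there are at most $c_1K$ pools with probability at least $0.99$. Let $V$ be the common kernel of their functionals. For a fixed transcript, $\mu\mapsto\mu+v_j$ is a translation. Lemma 9 and (9) give regret at least $c\min\{T,Kd/\log d\}$.

### C.3 A Random Delay Distribution

**Choice of parameters.** Suppose there are few arms. In the construction above take
$$m=1+\lceil\log_2(\log d/\ell)\rceil,\qquad L=\lceil250\ell\rceil,\qquad T_0=\lfloor c_2Kd/(m^2\ell)\rfloor,$$
so that $T_0\asymp Kd/\Phi$. Put
$$t_0=\frac{T_0}d,\quad\Lambda=\lambda_{m-1},\quad L_*=\frac{\Lambda}{8m},\quad\theta=\frac1{100mt_0},\quad\gamma=K^{-20},\quad\varepsilon=d^{-20}.$$
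For large $d$ we have $K^{2/3}\le t_0\le K$, $\Lambda\le K$, $L_*\ge250\log d$ and $2\theta\Lambda\le1$. The constants $C$ below do not depend on $c_2$.

Let $\rho_1$ and $F_1$ be the density and distribution function of $\mathsf T_1$. With probability $K^{-3}$, add to $\mathsf T_1$ an independent uniform variable on $[0,t_0]$. Call the resulting density $\rho_0$. Then
$$|\hat\rho_0(s)|\le|\hat\rho_1(s)|=\prod_i|1+s/\lambda_i|^{-2^iL}\quad(\Re s\ge0),\qquad\rho_1+F_1\le K^C\rho_0\ \text{ on }[0,t_0].\tag{10}$$

Writing $s=\sigma+\mathrm iy$, define the convex polygons
$$\Omega=\{|y|\le\Lambda,\ \theta(|y|+\lambda_0)\le\sigma\le\Lambda\},\qquad\Omega'=\{|y|<2\Lambda,\ \tfrac\theta2(|y|+\lambda_0)<\sigma<2\Lambda\}.$$
Let $\mathcal C$ be the left boundary of $\Omega$, oriented upwards. For $h$ analytic on $\Omega'$ put
$$\mathcal I[h](t)=\frac1{2\pi\mathrm i}\int_{\mathcal C}\hat\rho_0(s)h(s)e^{st}ds.$$

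**Lemma 10.** *For all real $t\le t_0$, with $\rho_0(t)=0$ for $t<0$,*
$$|\mathcal I[1](t)-\rho_0(t)|\le\varepsilon,\qquad|\mathcal I[h](t)|\le(K^C\rho_0(t)+\varepsilon)\sup_\Omega|h|.$$

*Proof.* In the Laplace inversion formula, use $\mathcal C$ and the vertical half-lines from its endpoints. The half-lines contribute at most
$$e^{0.16L_*}\int_\Lambda^\infty(1+y^2/\Lambda^2)^{-L_*/2}dy\le C\Lambda e^{-0.18L_*}\le\varepsilon.$$
This is the first claim.

If $\lambda_i\le|y|\le2\lambda_i$, the $i$th factor in (10) is at most $e^{-|y|/(50m)}$. Hence $|\hat\rho_1(s)|\le e^{(\lambda_0-|y|)/(50m)}$ on $\mathcal C$, and $|\hat\rho_0(s)e^{st}|\le e^{3\lambda_0/(100m)}\le K^C$ there. This proves the second claim for $t\ge1/4$, where $F_1(t)\ge1/2$.

For $t<1/4$, let $\sigma^*$ minimize the convex function $\Psi(\sigma)=e^{\sigma t}\hat\rho_1(\sigma)$ on $[1,\Lambda]$. Then $\Psi\le2$ on $[0,\sigma^*]$. Move $\mathcal C$ to the vertical segment at $\sigma^*$, joined by horizontal segments at $|y|=\Lambda$. On the horizontal segments, the last factor in (10) gives $|\hat\rho_1(s)e^{st}|\le\Psi(\sigma)(4/5)^{L_*/2}$. Thus
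$$|\mathcal I[h](t)|\le(\Lambda\Psi(\sigma^*)+\varepsilon/2)\sup_\Omega|h|.$$

If $\Psi'(\Lambda)\le0$, then $t\le\sum_i2^iL/(\lambda_i+\Lambda)$, and
$$\log\Psi(\Lambda)\le\sum_i2^iL\Big(\frac\Lambda{\lambda_i+\Lambda}-\log\Big(1+\frac\Lambda{\lambda_i}\Big)\Big)\le L_*(\tfrac12-\log2).$$
So $\Lambda\Psi(\sigma^*)\le\varepsilon/2$.

Otherwise $t>0$, and $\sigma^*$ minimizes $\Psi$ on $[1,\infty)$. The density $\rho_1$ is log-concave, and hence so is $F_1$. With $a=\rho_1(t)/F_1(t)$, this gives $F_1(u)\le F_1(t)e^{a(u-t)}$ for all $u$. Consequently
$$\Psi(\sigma^*)\le\Psi(a+1)=(a+1)e^{(a+1)t}\hat F_1(a+1)\le e^t(\rho_1(t)+F_1(t)).$$
Now apply (10). □

**The prior on delays.** Let $\varphi$ be the conformal map from $\Omega'$ to the unit disc with $\varphi(s_*)=0$ and $\varphi'(s_*)>0$, where $s_*=\Lambda/2$. It commutes with conjugation.

The hyperbolic density of $\Omega'$ is at most $2/\operatorname{dist}(s,\partial\Omega')$. This distance is concave. It is at least $\Lambda/4$ at $s_*$ and at least $1/(4K)$ on $\Omega$. Integrating along segments shows that $\Omega$ lies within hyperbolic distance $C\log K$ of $s_*$. Thus $|\varphi|\le1-K^{-C}$ on $\Omega$. Fix an integer $D\le K^C$ with $|\varphi|^D\le\varepsilon$ on $\Omega$.

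Let $\mathcal R=\mathbb R[z]/(z^D)$, with the submultiplicative coefficient norm $\|\cdot\|_1$. For $h$ analytic on $\Omega'$ and real on the real axis, let $[h]\in\mathcal R$ be the truncated Taylor series of $h\circ\varphi^{-1}$. This map is a ring homomorphism. Cauchy's estimate and the Schwarz lemma give
$$\|[h]\|_1\le D\sup_{\Omega'}|h|,\qquad[h]=0\ \Longrightarrow\ \sup_\Omega|h|\le\varepsilon\sup_{\Omega'}|h|.\tag{11}$$

Draw $\xi\in\mathcal R$ independently of $\mu$, with the coefficients of $\xi-1$ independent and uniform on $[-\delta,\delta]$. We identify $\xi$ with the function $\xi\circ\varphi$. Define
$$\rho_\xi=(1-\gamma/4)\big(\rho_0+\mathbb I_{[0,t_0]}\,(\mathcal I[\xi-1]+\varepsilon)\big).$$
For a sufficiently small $\delta=K^{-C}$, Lemma 10 gives
$$(1-\gamma/2)\rho_0\le\rho_\xi\le(1-\gamma/8)\rho_0+2\varepsilon\mathbb I_{[0,t_0]},\tag{12}$$
$$\rho_\xi(t)=(1-\gamma/4)\,\mathcal I[\xi](t)+O(\varepsilon)\qquad(t\le t_0).\tag{13}$$

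The mass of $\rho_\xi$ lies in $[1-\gamma/2,1]$. Put the remaining mass at $t_0+1$ to obtain a random variable $\mathsf T_\xi$. The delay is $\tau=w+\lceil d\mathsf T_\xi\rceil$. Since $\mathbb E[\mathsf T_\xi^2]\le1/16$, we have $\mathbb E[\tau^2]\le d^2$ for every $\xi$.

**Reduction to a pooled game.** Let $p_u^\xi$ be the law of the arrival round of pull $u$, and let $e$ be the end of its block. Under $\rho_0$, let $\beta_u$ be the law of its label given that it is not early, and let $q_{e,i}$ be the arrival law given label $i$. Put
$$r_u=p_u^\xi-(1-\gamma)\sum_{i<L}\beta_{u,i}\,q_{e,i}.\tag{14}$$
By (12) and $\exp(-L)\le\gamma/2$, this is a nonnegative measure of mass $\gamma$. The last exponential stage bounds the point masses of $q_{e,i}$, and of the early arrival law, by $\Lambda/d$. So (12) also gives $r_u(t)\le2\gamma\Lambda/d$ for $t\le T_0$.

We can therefore generate pull $u$ as follows. Draw a label $i$ from $\beta_u$. Independently, produce one of three outcomes:

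- a *pooled* reward with arrival law $q_{e,i}$, with probability $(1-\gamma)\mu_{J_u}$;
- a *stray* reward with arrival law $r_u/\gamma$, with probability $\gamma\mu_{J_u}$;
- no reward.

The *ideal game* is the pooled game with these labels, in which round $t$ also reveals a fresh Poisson count $N_t$ with mean
$$\nu_t(\mu,\xi)=T_0^{-2}+\sum_u\mu_{J_u}r_u(t).$$
Its player simulates $X_t$ by adding $N_t$ to the simulated pooled arrivals.

**Lemma 11.** *The real and simulated histories up to round $T_0$ are within $o(1)$ in total variation as $d\to\infty$, uniformly in the policy, $\xi$ and $\mu\in[0.1,0.16]^K$.*

*Proof.* The actions in a block do not depend on that block's outcomes. So it suffices to compare the outcomes of one block with fixed actions and labels, and to sum over blocks.

Given the stray outcomes, the pooled indicators are independent with some means $f'_u$. Put $f_u=(1-\gamma)\mu_{J_u}$. The differences $f'_u-f_u$ are independent and centred, and have first and second absolute moments $O(\gamma)$.

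Consider a pool of size $n$. Direct coupling bounds the expected distance between $P_{f'}$ and $P_f$ by $Cn\gamma$. By (F4) and a comparison of two normal laws, the distance is also at most
$$C\Big(\frac{1+|\sum_u(f'_u-f_u)|}{\sqrt n}+\frac{\sum_u|f'_u-f_u|}n\Big).$$
This has expectation at most $C(n^{-1/2}+\sqrt\gamma)$. The smaller of the two bounds is at most $C\gamma^{1/3}$. Making the pool sums independent of the strays therefore costs at most $CL\gamma^{1/3}$.

By (F5), replacing the stray counts by independent Poisson counts costs at most $C\gamma K^2$. There are at most $K$ blocks. Finally, the added rate $T_0^{-2}$ costs at most $1/T_0$. The total is $o(1)$. □

Fix a transcript of the ideal game. For $v\in\mathbb R^K$ put
$$h_v(s)=\frac1d\sum_{u\le T_0}v_{J_u}e^{-su/d},$$
so that $|h_v|\le t_0\|v\|_\infty$ on the right half-plane.

**Lemma 12.** *For each fixed $q>0$ and each $\mu\in[0.1,1]^K$, there is a subspace of codimension at most $C_qm^2\ell t_0$ on which $h_v/h_\mu$ is analytic in $\Omega'$ and bounded there by $K^{-q}\|v\|$.*

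*Proof.* *A local statement.* Let $F$ and $H$ be analytic and bounded by 1 in the unit disc, with $|F(0)|=e^{-M}$. By Jensen's formula, $F$ has at most $CM$ zeros in $|z|\le7/8$. Let $B$ be their Blaschke product. Harnack's inequality gives $|F/B|\ge e^{-CM}$ on $|z|\le3/4$.

If $Bz^r$ divides $H$, then $|H/F|\le e^{CM}(3/4)^r$ on that disc. Thus $C_q(M+\ell)$ linear conditions on $H$ ensure that $H/F$ is analytic and bounded by $K^{-q}$ there.

*Covering $\Omega'$.* Let $U=-\log|h_\mu/t_0|\ge0$. The first $\lfloor d/\Lambda\rfloor$ terms of $h_\mu$ show that $U(x)\le C\ell$ for real $0<x\le4\Lambda$.

For each $\sigma=2^i\theta\lambda_0/2<2\Lambda$ with $i\ge0$, put $Y=\min\{4\sigma/\theta,2\Lambda\}\ge\sigma$. The part of $\Omega'$ with real part in $[\sigma,2\sigma]$ has $|y|\le Y$. The Poisson inequality on $\Re s>\sigma$ gives
$$\int_{-Y}^YU(\sigma+\mathrm iy)\,dy\le2\pi Y\,U(\sigma+Y)\le CY\ell.$$

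Split this vertical segment into intervals with lengths in $[\sigma,2\sigma]$. In each, choose a point $a$ where $U$ is at most its average. Then $\sum_a(U(a)+\ell)\le C\ell Y/\sigma$. The sets $\{|s-a|\le\frac34|s+\bar a|\}$ cover this part of $\Omega'$.

Apply the local statement to $h_\mu/t_0$ and $h_v/(t_0\|v\|)$ in each coordinate $z=(s-a)/(s+\bar a)$. The total number of real linear conditions on $v$ is at most
$$C_q\ell\sum_\sigma Y/\sigma\le C_q\ell m/\theta\le C_qm^2\ell t_0.\qquad\square$$

**The change of variables.** Work on the set where $h_\mu(s_*)$ and the constant coefficient of $\xi$ are positive. There, $\Xi=\xi\,[h_\mu]$ is invertible in $\mathcal R$. Let $V(\Xi)$ consist of the vectors $v$ such that:

1. all pool functionals vanish at $v$;
2. $\sum_u\beta_{u,i}v_{J_u}=0$ for every block and label $i$, the sum being over that block;
3. $h_v(s_*)=0$;
4. $v$ is in the span of the right singular vectors of $v\mapsto\Xi^{-1}[h_v]$ with singular value at most $\delta/(800D^2)$, including the kernel.

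This subspace depends on the parameters only through $\Xi$, and does so measurably.

Conditions 1–3 have codimension at most $Cm\ell t_0$. On the support of the prior, and for $v$ in the subspace of Lemma 12, (11) gives
$$\|\Xi^{-1}[h_v]\|_1=\|\xi^{-1}[h_v/h_\mu]\|_1\le2DK^{-q}\|v\|.$$
Take $q$ to be a large constant. By the Courant–Fischer theorem, condition 4 has codimension at most $Cm^2\ell t_0$. Choose $c_2$ so that the total codimension, and the number of pools, are at most $c_1K$.

Let $v_j$ be the projection of $0.04e_j$ onto $V(\Xi)$. Define
$$\mu'=\mu+v_j,\qquad\xi'=\Xi\,[h_{\mu'}]^{-1}.$$
The change of coordinates $(\mu,\xi)\mapsto(\mu,\Xi)$ is triangular, with Jacobian $h_\mu(s_*)^D$. In the new coordinates our map translates $\mu$ by a function of $\Xi$. By condition 3, it leaves this Jacobian unchanged. So $(\mu,\xi)\mapsto(\mu',\xi')$ is injective and preserves volume.

**Combining all terms.** With $\mathbb P_0$-probability at least $3/4$, the following all hold: the event of Lemma 9 occurs; every coefficient of $\xi-1$ has modulus at most $(1-\frac1{100D})\delta$; and $\sum_tN_t\le T_0$. Take one of the $K/2$ indices $j$ given by Lemma 9. That lemma controls the prior of the means and the pooled likelihood. Two factors remain.

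*The prior of $\xi$.* We have $\xi'=\xi(1+\xi\,\Xi^{-1}[h_{v_j}])^{-1}$. Condition 4 and the geometric series give $\|\xi'-\xi\|_1\le\delta/(100D)$. So $\xi'$ has the same prior density as $\xi$.

*The Poisson likelihood.* By condition 2, the subtracted term in (14) contributes equally to $\nu_t(\mu,\xi)$ and $\nu_t(\mu',\xi')$. By (13),
$$\sum_u\mu_{J_u}p_u^\xi(t)=(1-\gamma/4)\,d\int_{(t-w-1)/d}^{(t-w)/d}\mathcal I[\xi h_\mu](x)\,dx+O(t_0\varepsilon).$$
Since $[\xi h_\mu-\xi'h_{\mu'}]=0$, (11) and Lemma 10 give
$$|\nu_t(\mu,\xi)-\nu_t(\mu',\xi')|\le K^C\varepsilon\le T_0^{-4}.$$
Also $\nu_t\ge T_0^{-2}$ and $\sum_tN_t\le T_0$. Hence the Poisson likelihood changes by at most a constant factor.

The remaining factors of the density come from the policy and the labels, and do not depend on the parameters. Thus (9) holds in the ideal game. By Lemma 11 it holds, with a smaller constant, in the real one. The regret is therefore at least $c\min\{T,T_0\}\ge c\min\{T,Kd/\Phi\}$. This completes the proof of Theorem 3. □
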